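# Counting Nearly Optimal Airway Paths in Free Flight Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete-continuous algorithm of Borndörfer, Danecker, and Weiser certifies a globally optimal free flight route by enumerating all paths of an auxiliary graph whose duration is within $\epsilon$ of the optimum. We determine how many such paths there are. Throughout, the planar wind is smooth, stationary, and below the unit airspeed, the optimal route is unique and nondegenerate, and the graph has density $h$ and connectivity length at least of order $\sqrt h$.

Suppose that the graph is a square grid, that the curvature of the route has only simple zeros, and that the tangents at these zeros satisfy a Diophantine condition, which holds for almost every orientation of the grid. Then, for $h^{4/3}\ll\epsilon\ll1$, the logarithm of the number of paths is asymptotic to $2\sqrt2\,(\bar\mu D/3)^{3/4}\epsilon^{1/4}/h$. Here $\bar\mu$ is a universal constant and $D$ is the integral of the cosine of the drift angle along the route. The threshold exponent in the Diophantine condition is sharp. For arbitrarily placed waypoints and $h\ll\epsilon\ll1$, the logarithm is at least of order $\epsilon^{1/3}/h$, and this general bound is optimal up to a logarithmic factor.

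**Keywords and phrases** free flight, $k$ shortest paths, global optimization, lattice paths, equidistribution

## 1 Introduction

Free flight planning asks for the fastest route between two airports in a given wind field, a problem that goes back to Zermelo [19]. Graph search is global but of limited accuracy, whereas optimal control is accurate but local. Borndörfer, Danecker, and Weiser combined the two in [3]. In [4] they obtain a global method by running Yen's algorithm [18] on a locally dense grid and refining one path after the other. The method stops when the next path is slower than the best known route by a margin $\epsilon$.

Several parts of this approach have been analyzed. [5] proves that the *first* path exceeds the optimal duration by $O(h)$ on graphs of density $h$ and suitable connectivity, [6] studies the convergence of the refinement, and [7] develops an eikonal alternative. The running time, however, depends on the number $N(\epsilon)$ of paths within the margin. In [4] it is expected to be small in typical cases and large in the presence of many vortices. We are not aware of any estimate for it.

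Related counting problems have been studied in other fields. Bárány [1], Sinai [16], and Vershik [17] counted *convex* lattice polygons; see [8] for length constraints. Kesten and Sidoravicius [12] counted directed nearest-neighbor paths of large weight in a random medium. Berger and Torri [2] showed that a path of kinetic energy $B$ can collect on the order of $B^{1/4}\sqrt n$ out of $n$ *random* points, and the same scaling underlies our exponent. Our paths need not be convex or directed, their arcs span unboundedly many cells, and the medium is deterministic.

We prove that, for a unique nondegenerate optimum that is not in resonance with the grid (Definition 3),

$$\log N(\epsilon)\sim 2\sqrt2\,\Big(\frac{\bar\mu D}{3}\Big)^{3/4}\frac{\epsilon^{1/4}}{h}\qquad\text{for } h^{4/3}\ll\epsilon\ll1, \tag{1}$$

provided that the connectivity length is at least of order $\sqrt h$. In this range, the $k$th shortest path therefore exceeds the optimum by asymptotically a constant times $(h\log k)^4$. With the parameter coupling of [4], the stopping rule requires at least $\exp(c|V|^{3/8})$ refinements on a grid with $|V|$ vertices. This holds even if there is only one local optimum. We also show that resonance can change the exponent $1/4$, and that no placement of the waypoints makes the enumeration polynomial.

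The proof views the grid through a strongly stretched frame that moves along the route. The resulting lattices equidistribute, a mechanism known from the work of Elkies and McMullen [9] and of Marklof and Strömbergsson [13]. Each lattice has a growth rate, given by a weighted form of Shannon's capacity equation [14]. As in [16], we count polygons by generating them at random.

## 2 The Free Flight Path Counting Problem

### 2.1 Continuous Point of View: The Excess Function

Let $w\in C^3(\mathbb R^2,\mathbb R^2)$ with $\sup|w|<1$. The airspeed is $1$; for airspeed $\bar v$, replace $\epsilon$ by $\bar v\epsilon$ in all results. The duration of a Lipschitz path is $T(\xi)=\int f(\xi,\xi')$, where $f=f(x,v)\ge0$ solves $|v-fw(x)|=f$. We always assume:

**(A)** The fastest route from $x_O$ to $x_D\ne x_O$ is unique up to parametrization, and $x_D$ is not conjugate to $x_O$ along it.

The second part is the usual second order sufficient condition. Let $\gamma:[0,L]\to\mathbb R^2$ be this route, parametrized by arclength, with duration $T^\star$ and curvature $\kappa$. We continue it slightly beyond both ends as an extremal. Positive constants $C,c$ depend only on the fixed data and may change from line to line.

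By classical field theory [10], (A) provides a compact neighborhood $U$ of the route and a function $u\in C^3(U)$ with $|\nabla u|+w^T\nabla u=1$, $u(x_O)=0$, and $u(x_D)=T^\star$, such that $\gamma$ is an orbit of $e:=w+\nabla u/|\nabla u|$. Let $\theta(x)$ be the direction angle of $e(x)$. Let $\psi(x)$ be the *drift angle* between the heading $\nabla u$ and the track $e$, so that $\cos\psi=1/(|\nabla u||e|)>0$. We put

$$D:=\int_0^L\cos\psi(\gamma(s))\,ds .$$

We use $C^2$ coordinates $(t,y)$ on $U$. Here $t=u$, while $y$ is constant on the orbits of $e$, vanishes on $\gamma$, and increases to the left.

A route in $U$ satisfies $T(\xi)-T^\star=\int E(\xi,\xi')$ with $E(x,v):=f(x,v)-\nabla u(x)^Tv$. Let $\varphi\in(-\pi,\pi]$ be the angle from $e(x)$ to $v$, and let $\alpha$ be the angle from $\nabla u$ to the heading $v/f-w$. Then $E=f|\nabla u|(1-\cos\alpha)$. The map $\alpha\mapsto\varphi$ is a diffeomorphism of the circle with derivative $\cos\psi/|e|$ at $0$. Hence

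$$E\asymp|v|\varphi^2,\qquad E=|v|\Big(\frac{\varphi^2}{2\cos^3\psi}+O(|\varphi|^3)\Big).$$

The *excess* of a segment $[x,x+v]\subset U$ is $\Delta:=\int_0^1E(x+\tau v,v)\,d\tau\ge0$. Since $\theta$ and $\psi$ are Lipschitz, we have, with $\varphi$ and $\psi$ evaluated at $x$,

$$c|v|\varphi^2-C|v|^3\le\Delta\le C|v|(\varphi^2+|v|^2), \tag{2}$$

$$\Delta=|v|\Big(\frac{\varphi^2}{2\cos^3\psi}+O(|\varphi|^3+|\varphi||v|+|v|^2)\Big). \tag{3}$$

Let $\hat t,\hat y$ be the coordinate increments along the segment. Then $\hat y=|\nabla y||v|\sin\varphi+O(|v|^2)$. For short segments with $|\hat y|\le\hat t$ this gives

$$|v|\asymp\hat t,\qquad \Delta\le C(\hat y^2/\hat t+\hat t^{\,3}). \tag{4}$$

▶ **Lemma 1.** *For small $\epsilon$, every route $\xi$ with $T(\xi)\le T^\star+\epsilon$ lies in $U$. If it is parametrized by arclength on $[0,L_\xi]$, then*

$$|L_\xi-L|+\sup|\xi-\gamma|+\int|\xi'-\gamma'|\,ds\le C\sqrt\epsilon .$$

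**Proof.** These routes have bounded length. By the Arzelà–Ascoli theorem, lower semicontinuity of $T$, and uniqueness, they lie in $U$ for small $\epsilon$. Thus $\int\varphi^2ds\le C\epsilon$. As $|\xi'-e(\xi)/|e(\xi)||\le|\varphi|$, Gronwall's lemma bounds the last two terms on the common domain of $\xi$ and the continued route $\gamma$. Since $u(\xi)\le T^\star+\epsilon$, this domain is all of $[0,L_\xi]$. Finally, $\xi(L_\xi)=\gamma(L)$ bounds the first term. ◀

### 2.2 Discrete Point of View: Paths in Dense Graphs

Let $\Omega$ be a compact convex set that contains the route in its interior. The first notion below is taken from [3].

▶ **Definition 2.** *A finite digraph with vertices $V\subset\Omega$, including $x_O$ and $x_D$, is $(h,l)$-dense if every point of $\Omega$ is within distance $h$ of $V$, and distinct vertices at distance at most $l+2h$ are joined in both directions. It is a grid graph if its vertices in the interior of $\Omega$ are $x_O$, $x_D$, and the points of a square grid of spacing $a:=\sqrt2h$.*

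We always assume $l\ge c_0\sqrt h$ for a fixed $c_0>0$, which covers the choice made in [4, 5]. Arcs are flown as straight segments. Let $N(\epsilon)$ be the number of simple $x_O$–$x_D$ paths of duration at most $T^\star+\epsilon$, and let $T_k$ be the duration of the $k$th shortest simple path.

Unless stated otherwise, the orientation of the grid is fixed. We choose axes such that the grid is a translate of $a\mathbb Z^2$; the translation may depend on $h$. Let $\theta_z$ be the direction of $z\in\mathbb Z^2\setminus\{0\}$, and let $d$ be the distance on the circle.

▶ **Definition 3.** *The route is non-resonant if all zeros of $\kappa$ in $[0,L]$ are simple, and there are $\nu<8$ and $c>0$ such that the direction $\theta_0$ of $\gamma$ at each zero satisfies $d(\theta_0,\theta_z)\ge c|z|^{-\nu}$ for all $z\ne0$.*

Routes of nonvanishing curvature are always non-resonant. Routes whose curvature has only simple zeros are non-resonant for almost every orientation of the grid, by the Borel–Cantelli lemma with $\nu=3$.

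### 2.3 Arithmetic Point of View: The Space of Lattices

Let $\mathcal L$ be the space of planar lattices of covolume one. Its $SL_2(\mathbb R)$-invariant probability measure $m$ is also invariant under reflections. Let $A_\rho=\operatorname{diag}(1/\rho,\rho)$, and let $O_\theta$ be the rotation by $-\theta$. We use four known facts.

- **Mahler's criterion.** The lattices whose shortest nonzero vector has length at least $\eta>0$ form a compact set $\mathcal K_\eta$.
- **Siegel's formula** [15]. For measurable $F\ge0$, $\int\sum_{P\in\Lambda\setminus0}F(P)\,dm(\Lambda)=\int_{\mathbb R^2}F$. In particular, $m(\partial\mathcal K_\eta)=0$.
- **Equidistribution of expanding circles** (see [13, Section 5]). For $G\in C_c(\mathcal L)$ and an interval $J$, $\int_JG(A_\rho O_\theta\mathbb Z^2)\,d\theta\to|J|\int G\,dm$ as $\rho\to\infty$.
- **Flatness** [11]. If a planar convex body has no point of $\Lambda\in\mathcal L$ in its interior, then for some $P\in\Lambda\setminus0$ the form $\det(P,\cdot)$ varies by at most $1+2/\sqrt3$ on the body.

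For $P=(X,Y)$ with $X>0$, write $q=Y^2/(2X)$. Define

$$S(\Lambda,\lambda):=\sum_{P\in\Lambda,\ X>0}e^{-q-\lambda X},\qquad S(\Lambda,\mu(\Lambda))=1,\qquad \bar\mu:=\int\mu\,dm,$$

and let $r(\Lambda):=\sum qe^{-q-\mu X}\big/\sum Xe^{-q-\mu X}$, with sums over the same points.

▶ **Lemma 4.** *The functions $\mu>0$ and $r$ are well defined and continuous. Moreover, $0<\bar\mu\le3(\pi^2/2)^{1/3}$ and $\int r\,dm=\bar\mu/3$.*

**Proof.** Extended by zero, the summands are continuous on $\mathbb R^2\setminus0$. They decay exponentially, because $q+\lambda X\ge\lambda X/2+\sqrt\lambda|Y|$. Hence all sums are continuous for $\lambda>0$. Every lattice has infinitely many points with $X\ge1$ and $|Y|\le1$, so $S(\Lambda,\cdot)$ decreases strictly from $\infty$ to $0$. This proves the first claim.

Siegel's formula gives $m(\mu>\lambda)\le\int S(\cdot,\lambda)\,dm=(\pi/\sqrt2)\lambda^{-3/2}$. Integrating the minimum of this bound and $1$ yields the bound on $\bar\mu$.

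For $\alpha>0$ define $\mu_\alpha$ by $\sum e^{-\alpha q-\mu_\alpha X}=1$. Then $\mu_\alpha(\Lambda)=\alpha^{-1/3}\mu(A_{\alpha^{1/3}}\Lambda)$, so $\int\mu_\alpha\,dm=\alpha^{-1/3}\bar\mu$. The function $\alpha\mapsto\mu_\alpha$ is nonincreasing, is convex by Hölder's inequality, and has derivative $-r$ at $1$. Monotone convergence of the difference quotients as $\alpha\downarrow1$ gives the last claim. ◀

We now introduce a large parameter $Q$, which will be the order of the number of cells spanned by a typical arc, and set

$$\delta:=aQ^3,\qquad\beta:=Q^3/a .$$

The symbol $o(1)$ refers to $Q\to\infty$ and $\delta\to0$, with any auxiliary parameter $\eta$ fixed. For $x\in U$ let $\rho=Q/\cos\psi(x)$ and $\Lambda(x):=A_\rho O_{\theta(x)}\mathbb Z^2$. An arc $v=az$ at $x$ corresponds to the point

$$(X,Y)=\big(|z|\cos\varphi/\rho,\ \rho|z|\sin\varphi\big)\in\Lambda(x).$$

If this point stays in a compact subset of $\{X>0\}$, then $\varphi=O(Q^{-2})$ and $|v|=O(aQ)=o(Q^{-2})$. In that case (3) gives

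$$\beta\Delta=q+o(1). \tag{5}$$

Moving $x$ by $o(Q^{-2})$ multiplies $\Lambda(x)$ by a matrix $I+o(1)$.

Proximity to a short grid direction is measured by the *height*

$$b(\theta):=\max\Big\{1,\ \max_{z\ne0}\big(|z|/Q+Q^2|z|^2d(\theta,\theta_z)^2\big)^{-1}\Big\}\in[1,Q].$$

We write $b(x)$ for $b(\theta(x))$.

▶ **Lemma 5.**

*(a) If $d(\theta,\theta')\le KQ^{-2}\sqrt{b(\theta)}$, then $b(\theta')\ge b(\theta)/(2+2K^2)$.*

*(b) With $b=b(x)$, every nonzero $(X,Y)\in\Lambda(x)$ satisfies $b|X|+\sqrt b\,|Y|\ge c$. The length of a shortest nonzero vector of $\Lambda(x)$ lies between $c/b$ and $C/\sqrt b$.*

**Proof.** (a) We may assume $b=b(\theta)>1$. A maximizing $z$ has $|z|\le Q/b$, so $Q|z|\,d(\theta,\theta')\le K/\sqrt b$. Use the same $z$ for $\theta'$.

(b) Replacing $z$ by $-z$, assume $|\varphi|\le\pi/2$. Then

$$1/b\le|z|/Q+(Q|z|\varphi)^2\le C|X|+|Y|/Q^2+3Y^2,$$

which implies both lower bounds. The upper bound follows from the maximizing $z$ if $b>1$, and from Minkowski's theorem if $b=1$. ◀

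## 3 Towards a Counting Law

Near a point $x$, the sum of $e^{-\beta\cdot\text{excess}}$ over paths grows at the exponential rate $\mu(\Lambda(x))\cos\psi/(aQ)$ per unit length. This rate oscillates rapidly and has tall peaks at rational directions. Lemma 6 averages the oscillation and controls the peaks. Lemma 7 turns the rate into an upper bound, and Lemma 8 supplies arcs that cross the peaks at small cost. Together they yield Theorem 9. We then examine what remains without non-resonance and without a grid.

▶ **Lemma 6.** *Let the route be non-resonant.*

*(a) Let $\xi$ be a path in $U$, depending on $Q$ and parametrized by arclength on $[0,L_Q]$, such that $\sup|\xi-\gamma|+\int|\xi'-\gamma'|\to0$. For $G\in C_c(\mathcal L)$ and $g\in C(U)$,*

$$\int_0^{L_Q}g(\xi)\,G(\Lambda(\xi))\,ds=\int G\,dm\int_0^{L_Q}g(\gamma)\,ds+o(1).$$

*(b) For fixed $M\ge2$, $\int_\gamma b\,\mathbf 1_{b\ge M}\,ds\le CM^{-1/2}+o(1)$.*

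**Proof.** We take the continuation of $\gamma$ so short that $\kappa$ has no further zeros.

(a) Passing to subsequences, assume that $L_Q$ converges. Discard small neighborhoods of its limit and of the zeros of $\kappa$. Divide the rest into short intervals $J=[s_1,s_2]$. Freezing $g$, $\psi$, and $\kappa$ on each interval causes an arbitrarily small error, uniformly in large $Q$. The function $\Theta=\theta\circ\xi$ satisfies $\Theta'\to\kappa$ in $L^1$. With $\rho$ frozen, substitution and equidistribution give

$$\int_JG(A_\rho O_{\Theta(s)}\mathbb Z^2)\,\kappa\,ds=\int_{\Theta(s_1)}^{\Theta(s_2)}G(A_\rho O_\theta\mathbb Z^2)\,d\theta+o(1)\to\int G\,dm\int_J\kappa\,ds .$$

Divide by the frozen value of $\kappa$, multiply by that of $g$, and sum over the intervals.

(b) Where $b\ge M$, it equals one of the terms

$$\frac{Q/|z|}{1+d(\theta,\theta_z)^2/\omega^2},\qquad\omega=(Q^3|z|)^{-1/2},$$

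with $z$ primitive and $|z|\le Q/M$. Let $Z$ be the finite set of directions of $\gamma$ at the zeros of $\kappa$, and put $d(\cdot,\emptyset)=1$. As the zeros are simple, the image of $ds$ under $\theta\circ\gamma$ has density at most $C\,d(\theta,Z)^{-1/2}$. With $d_z=d(\theta_z,Z)$, the integral of the above term along $\gamma$ is therefore at most

$$C\frac Q{|z|}\,\frac{\omega}{\sqrt{d_z+\omega}}=CQ^{-1/2}|z|^{-3/2}(d_z+\omega)^{-1/2}.$$

Consider $n\le|z|<2n$, where $n$ is a power of two. There are $O(n^2)$ such primitive vectors, and their directions are $(2n)^{-2}$-separated. Set aside the nearest direction on either side of each element of $Z$. The others satisfy $\sum d_z^{-1/2}\le Cn^2$ and contribute at most $C(n/Q)^{1/2}$. The sum of these bounds over $n\le Q/M$ is at most $CM^{-1/2}$.

Each of the $O(1)$ vectors set aside contributes at most $CQ^{-1/2}n^{(\nu-3)/2}$, which tends to zero for fixed $n$. Since $(d_z+\omega)^{-1/2}\le d_z^{-1/6}\omega^{-1/3}$, it also contributes at most $Cn^{(\nu-8)/6}$. This is summable over powers of two because $\nu<8$. By dominated convergence, the total contribution of these vectors is $o(1)$. ◀

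Fix $\eta\in(0,1]$. By Lemma 5(b) and Mahler's criterion, there is $G\in C_c(\mathcal L)$, independent of $Q$, with $0\le G\le\mu$ and $G(\Lambda(x))=\mu(\Lambda(x))$ whenever $b(x)<1/\eta$. For $\eta=1$ we take $G=0$. Define the penalty

$$p(x):=G(\Lambda(x))\cos\psi(x)+\eta+C_*\,b(x)\,\mathbf 1_{b(x)\ge1/(4\eta)} .$$

▶ **Lemma 7.** *There is a constant $C_*$, independent of $\eta$, with the following property. If $\epsilon$ is small, and $Q$ is large and $\delta$ is small in terms of $\eta$, then every grid graph satisfies*

$$\log N(\epsilon)\le\beta\epsilon+\frac1{aQ}\sup_\xi\int_\xi p\,ds+C\log(1/a),$$

*where $\xi$ ranges over the routes with $T(\xi)\le T^\star+\epsilon$.*

**Proof.** Give a segment $[x,x+az]\subset U$ the weight $W=\beta\Delta+(aQ)^{-1}\int p\,ds$. We claim that

$$\sum_{z\ne0}e^{-W}\le1\qquad\text{for every }x\in U. \tag{6}$$

To see that this suffices, fix the number of arcs of a path and its first interior vertex. There are $O(a^{-4})$ choices. By (6), the products of $e^{-W}$ over the arcs between interior vertices sum to at most $1$ over all such paths in $U$. For a path counted by $N(\epsilon)$, this product is at least $\exp(-\beta\epsilon-(aQ)^{-1}\int_\xi p)$. The lemma follows.

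To prove (6), put $\zeta=|z|/Q$ and $b=b(x)$. Then $|v|=\delta Q^{-2}\zeta$, $|X|\le\zeta$, and $|Y|\le CQ|z||\varphi|$. By (2),

$$\beta\Delta\ge c\,(Q|z|\varphi)^2/\zeta-C\delta^2\zeta^3,\qquad W\ge\beta\Delta+\eta\zeta . \tag{7}$$

For $j\ge1$, the inequality $W\le j$ thus implies $|X|,|Y|\le C_\eta j^2$. By Lemma 5(b), the points $(bX,\sqrt b\,Y)$ are uniformly separated. Hence

$$\#\{z:W\le j\}\le C_\eta\, b^{3/2}j^4 . \tag{8}$$

*Case $b\ge1/\eta$.* By Lemma 5(a), $p\ge C_*b/4$ on the part of the segment within distance $c_1Q^{-2}$ of $x$, for a suitable constant $c_1$. If $\zeta\le c_1/\delta$, this is the whole segment. For large $C_*$, (7) then gives

$$W\ge cY^2/\zeta+C_*b\zeta/8\ge c\sqrt{C_*}\,\big(b|X|+\sqrt b\,|Y|\big).$$

By separation, these terms sum to at most $1/2$ once $C_*$ is large, independently of $\eta$. All other terms have $W\ge cb/\delta$. For $j\ge cb/\delta$, the count in (8) is at most $C_\eta j^6$, so these terms sum to $o(1)$.

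*Case $b<1/\eta$.* Here $\Lambda(x)$ lies in a compact set, on which $S(\Lambda,\mu(\Lambda)+\eta)\le1-c_\eta$. By (8), we can fix $j$ such that the terms with $W>j$ sum to less than $c_\eta/2$. The remaining terms satisfy

$$\zeta\le j/\eta,\qquad (Q|z|\varphi)^2\le C_\eta\zeta,\qquad \zeta+(Q|z|\varphi)^2\ge\eta .$$

So $\zeta$ is bounded above and below, $\varphi=O(Q^{-2})$, and $(X,Y)$ lies in a compact subset of $\{X>0\}$. Along the segment, $p\ge(\mu(\Lambda(x))+\eta)\cos\psi(x)-o(1)$. With (5), we obtain $W\ge q+(\mu+\eta)X-o(1)$. These terms therefore sum to at most $1-c_\eta+o(1)$. ◀

▶ **Lemma 8.** *Let $Q$ be large and $\delta$ small. At every grid point $x$ near the route and for either sign, there is an arc $v=az$, called a steering arc, with*

$$\pm\varphi\asymp Q^{-2}\sqrt{b(x)},\qquad |v|\le CaQ\sqrt{b(x)}=o(\sqrt a).$$

*Along this arc $b\ge b(x)/4$, and*

$$\Delta\le CQ^{-4}\int b\,ds,\qquad cQ^{-2}|v|\le\pm\hat y\le Ca,\qquad\hat t\asymp|v| .$$

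*The same statements hold for $2v$.*

**Proof.** Let $b=b(x)$ and consider the triangle with vertices $0$, $K(\sqrt b,\pm b)$, and $K(\sqrt b,\pm2b)$. For $P=(X,Y)\in\Lambda(x)\setminus0$, the form $\det(P,\cdot)$ varies on it by at least $K(b|X|+\sqrt b|Y|)/3\ge cK$. For a large constant $K$, flatness provides a lattice point in its interior.

The corresponding $z$ has $\sqrt b<\pm\rho^2\tan\varphi<2\sqrt b$, $\cos\varphi>0$, and $|z|\le CQ\sqrt b$. Consequently,

$$|v|\le C\delta|\varphi|,\qquad |v|\le C\sqrt{\delta a},\qquad |v||\varphi|\le Cab/Q\le Ca .$$

The remaining claims follow from Lemma 5(a), from (2), and from $\hat y=|\nabla y||v|\sin\varphi+O(|v|^2)$. ◀

The paths constructed from these arcs start and finish in the same way. Fix a small constant $c_2$. The first arc leads from $x_O$ to a grid point nearest to the point with coordinates $(c_2\sqrt a,0)$. The path continues with arcs of length $o(\sqrt a)$ until $t\ge T^\star-c_2\sqrt a$. If $|y|\le Ca$ at that moment, a last arc leads to $x_D$. By (4), both end arcs belong to the graph and have excess $O(a^{3/2})=o(Q^{-4})$.

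We also need to compare heights along such paths with heights along $\gamma$. Suppose that $|y|\le2Q^{-2}$ and $dt\asymp ds$ on a path $\xi$. Applying Lemma 5(a) to points with equal $t$ gives

$$\int_\xi b\,\mathbf 1_{b\ge M}\,ds\le C\int_\gamma b\,\mathbf 1_{b\ge M/C}\,ds\qquad(M\ge1). \tag{9}$$

▶ **Theorem 9.** *Assume (A), let the route be non-resonant, and consider grid graphs with $l\ge c_0\sqrt h$. If $\epsilon\to0$ and $\epsilon/h^{4/3}\to\infty$, then*

$$\log N(\epsilon)=(1+o(1))\;2\sqrt2\,\Big(\frac{\bar\mu D}3\Big)^{3/4}\frac{\epsilon^{1/4}}h .$$

**Proof.** *Upper bound.* Define $Q$ by $\epsilon=\bar\mu D/(3Q^4)$. Then $Q\to\infty$ and $\delta\to0$. By Lemmas 1 and 5(a), every route in Lemma 7 satisfies $b(\xi(s))\le Cb(\gamma(s))$. For small $\eta$, Lemma 6 therefore gives $\int_\xi p\le\bar\mu D+C\sqrt\eta+o(1)$. This is uniform in $\xi$, since Lemma 6(a) applies to any sequence of such routes. As $aQ\log(1/a)\to0$, letting $\eta\to0$ yields

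$$aQ\log N(\epsilon)\le\tfrac43\bar\mu D+o(1).$$

Substituting the value of $Q$ gives the claimed upper bound.

*A random path.* Fix a small $\eta$ and write $\mathcal K=\mathcal K_\eta$. Redefine $Q$ by

$$\epsilon=Q^{-4}\big(\bar\mu D/3+C_1\eta^{1/3}\big),$$

with a large constant $C_1$. Let $\chi:\{X>0\}\to[0,1]$ be continuous, compactly supported, and even in $Y$. For $\Lambda\in\mathcal K$ consider the probability distribution

$$\pi_\Lambda(P)=\chi(P)\,e^{-q-\mu(\Lambda)X}/Z(\Lambda),\qquad P\in\Lambda,$$

where $Z(\Lambda)$ is the normalizing sum. For a function $F(\Lambda,P)$ put $\langle F\rangle:=\mathbb E_{\pi_\Lambda}F/\mathbb E_{\pi_\Lambda}X$. Let $I:=q+\mu X+\log Z$, so that $\pi_\Lambda(P)\le e^{-I}$. As $\chi$ increases to $1$, the sums involved converge uniformly on $\mathcal K$ by Dini's theorem. We can therefore fix $\chi$ such that on $\mathcal K$

$$Z>0,\qquad\langle q\rangle\le r+\eta,\qquad\langle I\rangle\ge r+\mu-\eta .$$

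Start the path as described above, and proceed at a vertex $x$ as follows.

- If $t\le T^\star-\eta$ and $\Lambda(x)\in\mathcal K$, draw the next arc from $\pi_{\Lambda(x)}$. We call it a *random arc*.
- Otherwise take a steering arc, with $\hat y<0$ if $y>0$ and $\hat y>0$ if $y\le0$.
- Abort as soon as $|y|>Q^{-2}$.

For every outcome, $|y|\le2Q^{-2}$ and $\varphi=o(1)$ along the path. Hence $t$ increases, the path is simple, and (9) applies. By Gronwall's lemma, Lemma 6(a) holds uniformly over all outcomes and all initial portions.

*A law of large numbers.* Let $G\in C_c(\mathcal L)$. If $G(\Lambda(\cdot))$ does not vanish on a random or steering arc, then the height at the start of the arc is bounded, by Lemmas 5(b) and 8. The arc then has length $o(Q^{-2})$. So we may replace the integral in Lemma 6(a) by the sum $\sum g(x_i)G(\Lambda(x_i))|v_i|$ over the arcs $v_i$, with starting points $x_i$. Since $m(\partial\mathcal K)=0$, approximation from above and below extends this to functions $G$ that are continuous on $\mathcal K$ and zero outside.

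Let $F$ be continuous, and let $P_i=(X_i,Y_i)$ be the point drawn at $x_i$. The terms $g(x_i)(F-\langle F\rangle X_i)$ for random arcs are bounded martingale differences. There are at most $C_\eta/(aQ)$ random arcs, because $X_i\ge c_\eta$. By Doob's inequality, all partial sums are $o(1/(aQ))$ with probability tending to one. Moreover, $aQX_i=(1+o(1))|v_i|\cos\psi(x_i)$. Thus, with probability tending to one,

$$aQ\sum_{\text{random arcs}}g(x_i)\,F(\Lambda(x_i),P_i)=\int_{\mathcal K}\langle F\rangle\,dm\int_0^{s}(g\cos\psi)(\gamma)+o(1) \tag{10}$$

holds simultaneously for all initial portions, of length $s$, whose arcs start at $t\le T^\star-\eta$.

*The path arrives.* A random arc changes $y$ by

$$Q^{-2}\cdot aQ\,|\nabla y|\cos\psi\cdot Y+O(|v|^2).$$

The error terms sum to $O_\eta(aQ)=o(Q^{-2})$. The function $\langle Y\rangle$ is odd under the reflection $Y\mapsto-Y$, so its integral over $\mathcal K$ vanishes. By (10), all partial sums of these increments are $o(Q^{-2})$.

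Steering arcs move $y$ towards zero and overshoot by at most $Ca$. Hence $|y|=o(Q^{-2})$ throughout, and the process does not abort. On the final stretch $t>T^\star-\eta$, the offset $|y|$ decreases at rate at least $cQ^{-2}$ until it is at most $Ca$, and it then stays there. So the path can be finished at $x_D$.

*Its excess.* By (5), (10), and Lemma 4, the random arcs have total excess at most $Q^{-4}((\bar\mu/3+\eta)D+o(1))$.

A steering arc that starts with $\Lambda(x)\notin\mathcal K$ has $b\ge c/\eta$ throughout. By (9) and Lemma 6(b), the integral of $b$ over these arcs is at most $C\sqrt\eta+o(1)$. On the final stretch, splitting at $M=\eta^{-2/3}$ gives

$$\int b\,ds\le C\eta M+CM^{-1/2}+o(1)\le C\eta^{1/3}+o(1).$$

These constants do not depend on $\eta$ or $C_1$. By Lemma 8, the total excess is at most $\epsilon$ if $C_1$ is large.

*Its probability.* Apply (10) with $F=I$. Altogether, a set of outcomes of probability at least $1/2$ consists of distinct paths counted by $N(\epsilon)$, each of which has probability at most

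$$\exp\Big(-\frac1{aQ}\Big[\Big(\int_{\mathcal K}(r+\mu)\,dm-\eta\Big)(D-C\eta)-o(1)\Big]\Big).$$

So $N(\epsilon)$ is at least half the reciprocal of this number. As $\eta\to0$, the product in the bracket tends to $\frac43\bar\mu D$ by Lemma 4, and $\epsilon Q^4$ tends to $\bar\mu D/3$. This matches the upper bound. ◀

▶ **Corollary 10.** *Let the route and the graphs be as in Theorem 9.*

*(a) If $h\log k\to0$ and $h^{2/3}\log k\to\infty$, then*

$$T_k-T^\star\sim\frac{27}{64\,\bar\mu^3D^3}\,(h\log k)^4 .$$

*(b) Let Algorithm 1 of [4] use a margin $\epsilon$ in the range of Theorem 9. The logarithm of its number of refinements is asymptotically at least the right-hand side of (1). Asymptotic equality holds if the refinement of some path of duration below $T^\star+\epsilon$ returns the exact optimum.*

**Proof.** For (a), note that $T_k\le T^\star+\epsilon$ if and only if $N(\epsilon)\ge k$. For (b), the algorithm stops at the first path of duration at least $T_C+\epsilon$, where $T_C\ge T^\star$ is the best duration found. It must therefore refine all paths of duration below $T^\star+\epsilon$. If one of them yields $T_C=T^\star$, it refines no others. ◀

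▶ Remark. In [4], the parameters are derived from a radius $R$ and constants $\bar\sigma,\overline{\mathcal B}$ through $4\sqrt{\bar\sigma h}+3h\le R$ and $\epsilon=\overline{\mathcal B}R^2/2$. The largest admissible $h$ gives $\epsilon\sim8\bar\sigma\overline{\mathcal B}h$, which lies in the range of Theorem 9. For a fixed non-resonant instance and $R\to0$, the number of refinements is thus at least $\exp(cR^{-3/2})$, or equivalently $\exp(c|V|^{3/8})$ for a grid of $|V|\asymp h^{-2}$ vertices. This agrees with the observation in [4] that the number does not depend on the final accuracy. It shows, however, that a cautious estimate of $R$ is very expensive.

The threshold $8$ in Definition 3 cannot be raised.

▶ **Proposition 11.** *Assume (A) and $l\ge c_0\sqrt h$, and let $\kappa$ vanish at an interior point $\gamma(s_0)$ with direction $\theta_0$. If $Ch\le\epsilon\le1/C$, $0<|z|\le ch^{-1/2}$, and $d(\theta_0,\theta_z)\le\epsilon^{2/5}$, then every grid graph satisfies*

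$$\log N(\epsilon)\ge c\,\frac{\epsilon^{1/5}}{h|z|}.$$

*In particular, (1) fails if $\liminf_{|z|\to\infty}|z|^8d(\theta_0,\theta_z)=0$.*

**Proof.** Let $s=c_3\epsilon^{1/5}$. Take a segment of direction $z$ and length between $s$ and $2s$, with grid endpoints, centered at a grid point nearest to $\gamma(s_0)$. Since $\kappa(s_0)=0$, we have $|y|\le Cs\epsilon^{2/5}$ and $|\varphi|\le C\epsilon^{2/5}$ on it.

Join its ends to $x_O$ and $x_D$ by curves on which $y$ returns to zero linearly over a $t$-interval of length $s$ and then vanishes. Round these curves to grid points at spacings of order $\sqrt h$. By (4), the total excess is at most $C(s\epsilon^{4/5}+h)$, which is at most $\epsilon$ for small $c_3$.

The segment contains at least $cs/(h|z|)$ grid points. Every second one can be visited or skipped independently without changing the duration. This proves the bound.

For the last claim, fix $z$ with $\theta_z=\theta_0$ if there is one, and let $\epsilon\to0$. Otherwise take $\epsilon=d(\theta_0,\theta_z)^{5/2}$ and $h$ sufficiently small. Then $h\epsilon^{-1/4}\log N(\epsilon)\ge c\,(|z|^8d(\theta_0,\theta_z))^{-1/8}$, which is unbounded. ◀

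For almost every orientation, the exponent $1/4$ needs no assumption on the curvature. This covers routes with straight portions.

▶ **Theorem 12.** *Assume (A) and $l\ge c_0\sqrt h$. For almost every orientation of the grid there is $\epsilon_0>0$ such that, for $h\le\epsilon\le\epsilon_0$,*

$$\frac{c}{\log^{3/2}(1/\epsilon)}\le\frac{h\log N(\epsilon)}{\epsilon^{1/4}}\le C\log^2(1/\epsilon).$$

**Proof.** Integrating the terms that define $b$ gives

$$\int_0^{2\pi}b\,d\theta\le2\pi+\pi Q^{-1/2}\sum_{0<|z|\le Q}|z|^{-3/2}\le C.$$

Hence $B(Q):=\int_\gamma b\,ds$ has bounded mean over all orientations. By Markov's inequality and the Borel–Cantelli lemma, almost every orientation satisfies $B(2^j)\le j^2$ for all large $j$. Below, $Q$ is a power of two, and $h\le\epsilon$ ensures that $\delta$ is small.

For the upper bound, take $Q\asymp\epsilon^{-1/4}$ and $\eta=1$ in Lemma 7. Then $p\le Cb$, and Lemmas 1 and 5(a) give $\log N(\epsilon)\le CB(Q)/(aQ)$.

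For the lower bound, use only steering arcs towards $y=0$, and choose freely between $v$ and $2v$ at every step. By Lemma 8 and (9), each resulting path has excess at most $CQ^{-4}B(Q)$. This is at most $\epsilon$ for a suitable $Q\asymp\epsilon^{-1/4}\log^{1/2}(1/\epsilon)$. If such a path has $n$ steering arcs, Hölder's inequality gives

$$c\le\Big(\sum|v_i|\Big)^3\le n^2\sum|v_i|^3\le Cn^2a^2Q^2B(Q).$$

Every leaf of the binary tree of choices thus has depth at least $c/(aQ\sqrt{B(Q)})$, which proves the lower bound. ◀

Finally, we allow arbitrary waypoints.

▶ **Theorem 13.** *Assume (A), $l\ge c_0\sqrt h$, and $Ch\le\epsilon\le1/C$. Every $(h,l)$-dense graph satisfies $\log N(\epsilon)\ge c\,\epsilon^{1/3}/h$. For $w=0$, a grid graph rotated by the angle $\epsilon^{1/3}$ against the route satisfies $\log N(\epsilon)\le C\epsilon^{1/3}\log(1/\epsilon)/h$.*

**Proof.** Rounding a point of $\gamma$ to a nearest vertex changes its coordinates by at most $H\asymp h$. Divide $[0,T^\star]$ into equal blocks whose length is a small multiple of $\sqrt h$. Round the block ends to vertices, called anchors; these include $x_O$ and $x_D$.

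In the middle third of each block, also round the points of $\gamma$ with $t\in4H\mathbb Z$. This gives at least $c/h$ vertices with $|y|\le H$, whose $t$-values are $2H$-separated. For any integer $n\ge1$, some $\lceil c/(nh)\rceil$ of them have $y$-values within $2H/n$ of each other.

Any subset of these vertices, together with all anchors and ordered by $t$, is a path. We bound its excess by (4). The arcs at anchors and all terms $\hat t^{\,3}$ contribute $O(h)$ in total. Every other arc has $\hat y^2/\hat t\le2H/n^2$. The excess is therefore at most $C(h+n^{-3})$, and a suitable $n\asymp\epsilon^{-1/3}$ proves the first claim.

Now let $w=0$ and $\sigma=\epsilon^{1/3}$, so that $\Delta=|v|(1-\cos\varphi)$. Give the arc $az$ the weight

$$W=K|z|\big(\sigma^{-2}(1-\cos\varphi)+\sigma\log(1/\sigma)\big).$$

If $|\varphi|\ge\sigma/2$, then $W\ge K|z|/20$. Otherwise $z$ makes an angle in $(\sigma/2,3\sigma/2)$ with a grid axis, so $|z|\ge2/(3\sigma)$. These vectors contribute $O(\sigma^{2K/3-2})$ to $\sum e^{-W}$. Thus (6) holds for a large constant $K$. The weights along a path counted by $N(\epsilon)$ sum to at most $C\sigma\log(1/\sigma)/a$. The counting argument in the proof of Lemma 7 gives the second claim. ◀

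## 4 Conclusion

For a unique, nondegenerate, non-resonant route, we determined the logarithmic asymptotics of the number of nearly optimal grid paths in the range $h^{4/3}\ll\epsilon\ll1$. The wind enters the formula only through the length $D$. All counted paths lie within $O(\sqrt\epsilon)$ of the optimal route, so their abundance is unrelated to competing local optima.

The results concern the cost of certifying optimality; the optimum itself may be found much earlier. Under the stopping rule and parameter coupling of [4], neither a faster $k$ shortest path routine nor another placement of the waypoints of an $(h,l)$-dense graph makes this cost polynomial in $1/h$. Similar paths must be discarded without being listed, which supports the suggestion in [4] to consider dissimilar paths. The numerical value of $\bar\mu$ and the behavior at $\epsilon\asymp h^{4/3}$, where the lattice changes along a single arc, remain open.
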